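# Local splits suffice for the Fused Lasso with a Gaussian design on two-dimensional graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Coordinate-wise methods for the Fused Lasso can stop at points that are not optimal. The standard remedy solves maximum-flow problems on entire fused sets, which may contain most of the variables. We show that these large problems are unnecessary when the $n\times p$ design has i.i.d. centered Gaussian entries, the noise is Gaussian, $n\ge C\log p$, and the penalty graph is two-dimensional. With high probability, every point that cannot be improved by moving a fused set, or by splitting off a set inside a disc of radius $r$, is a global optimum. A radius $r=O(\log p)$ suffices when $p/n$ is bounded, both penalties are comparable to the noise level, and $n$ and the signal-to-noise ratio are at most polynomial in $p$. We also give a bound for $p\gg n$. The true coefficients need not be sparse or piecewise constant. The proof rests on a finite-sample inequality that bounds the expected number of possible stopping points in regression by the corresponding number in a denoising problem, up to a polynomial factor.

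## 1 Introduction

The Fused Lasso (Tibshirani et al., 2005) is a regression method for coefficients that are expected to agree with their neighbors. Given a graph $\mathcal G=(V,E)$ on $V=\{1,\dots,p\}$, a design $X\in\mathbb R^{n\times p}$ and a response $y$, it minimizes

$$
g(\beta)=\tfrac12\|y-X\beta\|^2+f(\beta),\qquad
f(\beta)=\lambda_1\sum_k w_k|\beta_k|+\lambda_2\sum_{\{k,l\}\in E}w_{kl}|\beta_k-\beta_l| .
$$

We take $p\ge2$ and $\lambda_1,\lambda_2>0$, and scale the weights so that $0<w_{kl}\le1\le w_k$. The case $X=I$ is called the Fused Lasso Signal Approximator (FLSA).

Because $f$ is not separable, coordinate descent can get stuck. Friedman et al. (2007) let equal neighbors move together, which helps but is not exact in general. Höfling, Binder and Schumacher (2010) obtained an exact method for general $X$ and $\mathcal G$ by also splitting fused sets along minimum cuts. Cut pursuit (Landrieu and Obozinski, 2017; Raguet and Landrieu, 2018) uses the same mechanism. Höfling et al. found that the maximum-flow problems become the bottleneck for large $p$, especially on two-dimensional grids, and proposed a local but approximate replacement. This raises the question of how far a split has to reach for the method to remain exact.

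In the worst case it has to reach across the graph. We prove that for a Gaussian design on a two-dimensional graph, a small disc is enough with high probability (Theorem 3). The statement covers all possible stopping points at once, so it holds for every starting value and every order of updates.

Two lines of earlier work are relevant. First, penalized regression with a Gaussian design is known to resemble denoising (Bayati and Montanari, 2012; Thrampoulidis et al., 2015; Berthier et al., 2020; Miolane and Montanari, 2021). These results describe the optimum, or the iterates of a particular algorithm, through averages over the coordinates. They do not detect a single missed split. We instead count stopping points with the Kac–Rice formula, as Fan et al. (2021) and Asgari et al. (2025) do for smooth objectives, using the coordinates of Zhou (2014). This gives a comparison with denoising that applies to arbitrarily rare events (Theorem 1).

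Second, the level sets of the FLSA are ground states of a random field Ising model. On the square lattice with constant mean and nearest-neighbor couplings, boundary influence decays exponentially (Ding and Xia, 2021; Aizenman, Harel and Peled, 2020). Bar-Nir (2022) bounds the decay length by a double exponential in the ratio of coupling to noise. We need arbitrary means, unequal weights, crossing edges and a better length bound, so we prove the required estimate directly. We then use it to bound the expected number of stopping points (Theorem 2).

Section 2 describes the algorithm and states the results, and Section 3 discusses their limits. All proofs are in the appendix.

## 2 The Algorithm

We first describe the points at which an algorithm with local splits can stop. We then compare regression with the FLSA, treat the FLSA, and combine the two results.

### 2.1 Fused sets and local splits

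**Definition 1.** The graph $\mathcal G$ is *two-dimensional with density $\nu$* if its nodes are placed in the plane so that adjacent nodes are at distance at most 1 and every closed unit disc contains at most $\nu$ nodes.

Edges may cross. Examples are chains and pixel grids with any fixed neighborhood. We write $B_r(x)$ for the set of nodes at Euclidean distance less than $r$ from $x$. Positive constants $C,c$ depend only on $\nu$ and may change from line to line.

A *fused set* of $\beta$ is a maximal connected set on which $\beta$ is constant. The *cell* of $\beta$ consists of all vectors with the same signs of the $\beta_k$ and of the differences $\beta_k-\beta_l$ along edges. Its linear span $\mathcal L$ is generated by the indicators of the non-zero fused sets. On the cell, $f(\beta)=a^T\beta$ for a unique $a\in\mathcal L$. We write $f'(\beta;\delta)$ for the directional derivative.

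**Definition 2.** A pair $(\beta,d)\in\mathbb R^p\times\mathbb R^p$ is

- *stationary* if $d\in a+\mathcal L^\perp$;
- *$r$-stable* if it is stationary and $f'(\beta;\delta)\ge d^T\delta$ for every $\delta$ supported in some $B_r(v)$, $v\in V$;
- *optimal* if $f'(\beta;\delta)\ge d^T\delta$ for every $\delta$;
- *$r$-exceptional* if it is $r$-stable and either is not optimal or has a non-zero fused set of diameter greater than $r$.

A point $\beta$ has one of these properties if the pair $(\beta,X^T(y-X\beta))$ has it.

Thus a point is stationary when no non-zero fused set can be moved to reduce $g$. By decomposing $\delta$ into level sets, the remaining condition for stability reduces to the directions $\pm1_S$ with $S\subseteq B_r(v)$. For each sign this is one maximum-flow problem on $O(r^2)$ nodes.

Stability does not imply optimality for all data. Take $X=I$ on a chain of even length with unit spacing and unit weights, and let $r$ be an integer. Put $y_k=1+\lambda_1\pm\lambda_2/(2r)$, with opposite signs on the two halves. Then $\beta\equiv1$ is $r$-stable, but it is not optimal when $p>4r$.

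### 2.2 From a Gaussian design to the signal approximator

Our regression model is

$$
y=X\beta^\circ+\sigma\epsilon,\qquad X_{ik}\sim N(0,1/n),\qquad \epsilon_i\sim N(0,1), \tag{1}
$$

with all these variables independent, $\sigma>0$, and $\beta^\circ$ fixed. For a set $\mathcal A$ of pairs, define

$$
\mathcal N(\mathcal A;\mu,s)=\mathbb E\,\#\{\beta:(\beta,z-\beta)\in\mathcal A\},\qquad z\sim N(\mu,s^2I_p).
$$

This is the expected number of points of type $\mathcal A$ in a denoising problem.

The first theorem does not use the graph. It holds for every penalty $f(\beta)=\|A\beta\|_1$ with $A$ of full column rank, the cells being the sign patterns of $A\beta$.

**Theorem 1.** *Assume model (1) with $\sigma=1$. Let $\mathcal A$ be a Borel set of stationary pairs that is invariant under $(\beta,d)\mapsto(t\beta,d)$ for $t>0$. Let $Q\ge2$ and $s_0\ge1/Q$. Write $e=y-X\beta$. The expected number of points $\beta$ with*

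$$
(\beta,X^Te)\in\mathcal A,\qquad s_0\le\|e\|/\sqrt n\le Q,\qquad \|\beta-\beta^\circ\|\le Q,\qquad\|X^Te\|\le Q \tag{2}
$$

*is at most*

$$
CnpQ^6\sup_{b>0,\ s\ge s_0}\mathcal N(\mathcal A;b\beta^\circ,s),
$$

*where $C$ is an absolute constant.*

The calculation involves three factors that are exponential in $n$. They cancel, which is why only a polynomial is lost.

### 2.3 The signal approximator on a two-dimensional graph

Theorem 1 calls for an expected number of stopping points. A bound on the probability that one exists would not be enough, since a rare data set might have exponentially many.

**Theorem 2.** *Let $\mathcal G$ be two-dimensional with density $\nu$. Let $X=I$ and $y\sim N(\mu,s^2I_p)$ with $\mu$ arbitrary. Suppose that $\rho\ge2$ and $\lambda_2\le\rho s$, and put*

$$
\xi(\rho)=\exp\big(C\rho^{4/3}\log^4\rho\big).
$$

*For $r\ge\xi(\rho)\log p$, the expected number of $r$-exceptional points is at most $e^{-r/\xi(\rho)}$.*

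### 2.4 The complete algorithm

The following is the scheme of Höfling et al. (2010), with splits restricted to discs.

> **Algorithm 1: Fused Lasso with local splits.** Start from any $\beta$ and repeat:
>
> 1. *Fuse sets.* Move to a stationary point whose loss is no larger, for example a minimizer of $g$ over the closure of the current cell.
> 2. *Split locally.* Solve the two maximum-flow problems on each $B_r(v)$. If one of them gives a descent direction $\pm1_S$, minimize $g$ along it. Otherwise stop.

All stationary points of a cell minimize the same convex quadratic on $\mathcal L$, so they have the same loss. There are finitely many cells and each split strictly reduces the loss. The algorithm therefore stops after finitely many rounds, at an $r$-stable point.

**Theorem 3.** *Let $\mathcal G$ be two-dimensional with density $\nu$, and assume model (1) with $n\ge C\log p$. Put*

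$$
\rho=2+\frac{\lambda_2}{\sigma}+\frac{\lambda_2}{\lambda_1}\sqrt{\log(2+p/n)},\qquad
\Theta=n+p+\frac{\|\beta^\circ\|}{\sigma}+\frac{\sigma}{\lambda_1},
$$

*and let $r\ge\exp(C\rho^{4/3}\log^4\rho)\log\Theta$. With probability at least $1-\Theta^{-1}-2e^{-cn}$, every $r$-stable point is a global minimizer of $g$, and its non-zero fused sets have diameter at most $r$. On this event Algorithm 1 returns a global minimizer from every starting value.*

Suppose that $\Theta$ is at most polynomial in $p$. If $p/n$ is bounded and both penalties are of order $\sigma$, maximum-flow problems on $O(\log^2p)$ nodes suffice. The same is true for $p\gg n$ if $\lambda_1\ge\sigma\sqrt{\log p}$ and $\lambda_2=O(\sigma)$. For such $\lambda_1$, problems on $p^{o(1)}$ nodes still suffice when $\lambda_2\le\sigma(\log p)^\gamma$ with fixed $\gamma<3/4$. This includes the splitting of zero sets, which can contain almost all variables.

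## 3 Discussion

We have shown that, for a Gaussian design on a two-dimensional graph, the Fused Lasso can be solved exactly with small maximum-flow problems only. Theorem 1 is not tied to this application. It transfers bounds on sign patterns, supports and fused sets from denoising to regression for every generalized Lasso penalty that is a norm.

Theorem 3 bounds the size of the splits and gives no polynomial bound on their number. Its constants are far too large to guide a practical choice of $r$. The exponent $4/3$ cannot be lowered in the underlying Lemma 6, by the lower bound of Ding and Wirth (2023, Theorem 1.1), but we do not claim that it is optimal for regression. Correlated predictors and deterministic designs, such as blurring operators, are not covered.

## Appendix A: A brief introduction to minimum cuts

Put $J_{kl}=\lambda_2w_{kl}$ and let $J(S,S')$ be the total weight of the edges between $S$ and $S'$. For a *field* $h\in\mathbb R^V$, write $h(S)=\sum_{v\in S}h_v$ and

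$$
H(S;h)=J(S,V\setminus S)-h(S).
$$

This function is submodular: $H(S\cup S')+H(S\cap S')\le H(S)+H(S')$. On any interval $[A,B]=\{S:A\subseteq S\subseteq B\}$ it has a smallest minimizer, which is increasing in $h$, $A$ and $B$ (Topkis, 1978). We call this fact *monotonicity* and always take smallest minimizers.

For $\Lambda\subseteq V$, let $P(h)$ be the minimizer on $[V\setminus\Lambda,V]$ and $M(h)$ the minimizer on $[\emptyset,\Lambda]$. The *disagreement set* is

$$
D_\Lambda(h)=\Lambda\cap P(h)\setminus M(h).
$$

It depends only on the field in $\Lambda$. By monotonicity, $D_\Lambda\cap\Lambda'\subseteq D_{\Lambda'}$ for $\Lambda'\subseteq\Lambda$.

**Lemma 1.** *Let $h^-\le h^+$, $P=P(h^-)$, $M=M(h^+)$ and $K=P\setminus M$. Suppose $Y,Y'\in[M,M\cup P]$ differ only on $F\subseteq K\cap\Lambda$. Then $H(Y;h^+)-H(Y';h^+)$ is at most twice the weight of those edges within $K$ that meet $F$ and are cut by $Y$.*

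*Proof.* For $S\subseteq K$ we have $H(M\cup S;h^+)-H(M;h^+)=J(S,K\setminus S)+q(S)$, where

$$
q(S)=J(S,V\setminus(P\cup M))-J(S,M)-h^+(S)
$$

is additive. If $S\subseteq K\cap\Lambda$, this difference is non-negative. For such $S$ we also have

$$
0\le H(P\setminus S;h^-)-H(P;h^-)\le J(S,K\setminus S)-q(S).
$$

Hence $|q(S)|\le J(S,K\setminus S)$. Apply this to $Y\setminus Y'$ and $Y'\setminus Y$. With $\nabla_e$ denoting the difference along an edge, we get

$$
H(Y;h^+)-H(Y';h^+)\le\sum_{e\subseteq K}J_e\big(|\nabla_e1_Y|-|\nabla_e1_{Y'}|+|\nabla_e(1_Y-1_{Y'})|\big).
$$

Each bracket is at most $2|\nabla_e1_Y|$, and it vanishes if $e$ misses $F$. ∎

In particular, every component $S$ of $D_\Lambda(h)$ is adjacent to $V\setminus\Lambda$. Otherwise Lemma 1 would give $H(P\setminus S)\le H(P)$, although $P$ is the smallest minimizer.

The link with the FLSA is standard (see Chambolle and Darbon, 2009). For $t\ne0$ put $h^t_v=y_v-t-\lambda_1w_v\operatorname{sign}t$. For $v\in\Lambda$ define

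$$
\beta_v^+=\sup\{t:v\in P(h^t)\},\qquad\beta_v^-=\sup\{t:v\in M(h^t)\}.
$$

**Lemma 2.** *If $\beta$ minimizes the FLSA loss over the coordinates in $\Lambda$, with the others held fixed, then $\beta^-\le\beta\le\beta^+$ on $\Lambda$.*

*Proof.* On $\Lambda$ the subgradient equations read $y_v=\beta_v+\lambda_1w_v\zeta_v+\sum_lJ_{vl}\zeta_{vl}$. Here $\zeta_v$ and $\zeta_{vl}=-\zeta_{lv}$ are subgradients of the absolute value at $\beta_v$ and $\beta_v-\beta_l$. For sets $S$ that agree with $S_t=\{\beta>t\}$ outside $\Lambda$, the value $H(S;h^t)$ is a constant plus

$$
\sum_{v\in S,\,l\notin S}J_{vl}(1-\zeta_{vl})-\sum_{v\in S\cap\Lambda}\big[\beta_v-t+\lambda_1w_v(\zeta_v-\operatorname{sign}t)\big].
$$

The first sum is non-negative and vanishes at $S_t$. The bracket is positive exactly on $S_t\cap\Lambda$. So $S_t$ is the smallest minimizer among these sets, and monotonicity gives $M(h^t)\subseteq S_t\subseteq P(h^t)$. ∎

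## Appendix B: Proof of Theorem 1

Fix a cell $\mathcal C$ whose span $\mathcal L$ has dimension $m$, and let $X_{\mathcal L}$ be the restriction of $X$ to $\mathcal L$. Stationarity means $X_{\mathcal L}^Te=a$. If $m>n$, then $a\ne0$ because $f$ is a norm, and almost surely $a$ is not in the range of $X_{\mathcal L}^T$. We may therefore assume $m\le n$, so that $X_{\mathcal L}$ is almost surely injective.

For fixed $\beta$, let $\pi_\beta(e,d)$ be the joint density of $e=y-X\beta$ and $d=X^Te$. The expected number of points in $\mathcal C$ that satisfy (2) is

$$
\int_{\mathcal C}\int_{a+\mathcal L^\perp}\int_{\mathbb R^n}1_{(2)}\;\pi_\beta(e,d)\;
\mathbb E\big[\det(X_{\mathcal L}^TX_{\mathcal L})\mid e,d\big]\;de\,dd\,d\beta. \tag{3}
$$

This Kac–Rice formula is here just a change of variables. Given $X$, substitute $y=X\beta+e$ with $X_{\mathcal L}^Te=a$, which has Jacobian $\det(X_{\mathcal L}^TX_{\mathcal L})^{1/2}$. For each $\beta$, the result is the integral of $\det(X_{\mathcal L}^TX_{\mathcal L})$ times the density of $(X,e)$ against the coarea measure $\delta(X_{\mathcal L}^Te-a)\,dX\,de$. Evaluating the same integral with $e\ne0$ fixed first gives (3).

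Fix $\beta$ and put

$$
u=\beta-\beta^\circ,\quad\tau^2=1+\frac{\|u\|^2}{n},\quad s=\frac{\|e\|}{\sqrt n},\quad b=\frac s\tau,\quad\Sigma=I-\frac{uu^T}{n\tau^2}.
$$

Then $e\sim N(0,\tau^2I_n)$. Given $e$, the rows of $X$ are independent with laws $N(-e_iu/(n\tau^2),\Sigma/n)$. We bound the three factors in (3) in turn.

*The residual.* Since $nb^2\sim\chi^2_n$, the density of $b$ is

$$
\frac{2(n/2)^{n/2}}{\Gamma(n/2)}\,b^{n-1}\exp(-nb^2/2). \tag{4}
$$

*The gradient.* Given $e$, we have $d\sim N(-b^2u,s^2\Sigma)$, where $\det\Sigma=\tau^{-2}$ and $\Sigma^{-1}=I+uu^T/n$. For any vector $x$ and real $\alpha$,

$$
x^T\Sigma^{-1}x\ge\|x\|^2+2\alpha u^Tx-n\alpha^2=\|x+\alpha u\|^2-n\alpha^2\tau^2 .
$$

Take $x=d+b^2u$ and $\alpha=b-b^2$. If $\varphi_s$ is the $N(0,s^2I_p)$ density, the conditional density of $d$ is therefore at most

$$
\tau\exp\big(n(1-b)^2/2\big)\,\varphi_s(d+bu). \tag{5}
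$$

*The determinant.* Rotate $\mathbb R^n$ so that $e$ lies on the first axis. Given $e$ and $d$, the first row of $X_{\mathcal L}$ is $a/(s\sqrt n)$. The other rows are independent centered Gaussian vectors with covariance at most $I/n$. Apply the Cauchy–Binet formula, separating the minors that use the first row from those that do not. The conditional expectation in (3) is at most

$$
\frac{n!}{(n-m)!\,n^m}\Big(1+\frac{\|a\|^2}{ns^2}\Big)\le2Q^4\,b^m\,\frac{n!\exp(nb)}{(nb)^n}. \tag{6}
$$

Here we used $\|a\|\le\|d\|\le Q$, $s\ge1/Q$ and $(nb)^{n-m}/(n-m)!\le\exp(nb)$.

In the product of (4), (5) and (6), the exponents add up to

$$
-\tfrac12nb^2+\tfrac12n(1-b)^2+nb=\tfrac12n,
$$

which does not depend on $b$. By Stirling's formula and $\tau\le2Q$, the product is at most

$$
CnQ^5\,b^{m-1}\varphi_s(d+bu).
$$

For fixed $b$, the value $s=b\tau$ still depends on $\beta$. However, $\varphi_s\le3\varphi_{s'}$ whenever $s\le s'\le s\exp(1/p)$. Hence

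$$
\varphi_s\le3p\int_{s_0}^{3Q}\varphi_{s'}\,\frac{ds'}{s'}\qquad\text{for }s_0\le s\le Q .
$$

Conditions (2) also give $1/(2Q^2)\le b\le Q$. Summing (3) over the cells, we obtain the bound

$$
CnpQ^5\int_{1/(2Q^2)}^{Q}\int_{s_0}^{3Q}
\Big[\sum_{\mathcal C}\int_{\mathcal C}\int_{a+\mathcal L^\perp}1_{\mathcal A}\;b^m\varphi_{s'}(b\beta+d-b\beta^\circ)\,dd\,d\beta\Big]\frac{ds'}{s'}\frac{db}{b}.
$$

The substitution $z=b\beta+d$ has Jacobian $b^m$. By the invariance of $\mathcal A$, the bracket equals $\mathcal N(\mathcal A;b\beta^\circ,s')$. The two outer integrals contribute $O(\log^2Q)$, which proves the theorem. ∎

## Appendix C: Proof of Theorem 2

Rescale so that $s=1$; then $J_{kl}\le\rho$. Enlarging $\rho$ if necessary, we assume that it exceeds a large constant depending on $\nu$.

The main task is to show that disagreement sets rarely reach far from the boundary. Following Aizenman and Wehr (1990) and Aizenman and Peled (2019), we reduce this to a bound on the cost of cutting an annulus. We cut along a curve with bumps on many scales, in the spirit of Leighton and Shor (1989) and Ding and Wirth (2023). The use of disagreements that survive a change of the field comes from Ding and Xia (2021).

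### C.1 A random curve

Let $h\sim N(\mu,I)$ with $\mu$ arbitrary. With large constants $C_1,C_2$ and a small constant $c_0$, put

$$
N=\lceil C_1\log\rho\rceil,\quad\kappa=\lceil C_2(\rho N^2)^{4/3}\rceil,\quad\varepsilon=\frac1{N\sqrt\kappa},\quad\alpha=c_0\varepsilon^{1/2}N^{-3/2},\quad L_0=32^{N\kappa}.
$$

Then

$$
\alpha\kappa\ge c_0C_2^{3/4}\rho,\qquad N\alpha\le\rho^{-1/3},\qquad\log L_0=O(\rho^{4/3}\log^4\rho). \tag{7}
$$

Up to the end of Lemma 5, the constants $C,c$ do not depend on $C_1$ or $C_2$.

Fix $L\ge L_0$ and any origin. Let $\Lambda=B_{4L}\setminus B_L$ and $D=D_\Lambda(h)$, and put

$$
\mathcal D=L^{-1}\,\mathbb E\,\big|\{v\in D:2L\le|v|\le3L\}\big|,
$$

where $|v|$ is the distance from the origin. Let $\theta_v$ be the angle of $v$, rescaled to a circle of length $L$. Adjacent nodes of $\Lambda$ differ by at most 1 in both coordinates. A node lies *over* an arc $I$ if $\theta_v\in I$.

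For each *level* $k=1,\dots,N\kappa$, divide the circle into $16^k$ equal arcs, starting from a common uniformly random point. Put $a_k=\varepsilon L16^{-k}$, and note that $a_k\ge16N\kappa$. For an arc $I$ of level $k$, let $\phi_I$ equal $a_k$ on the middle half of $I$, vanish outside its middle three quarters, and be linear in between. Its slope is at most $8\varepsilon$.

Let $\Gamma_0$ be a constant that is uniform on $[9L/4,11L/4]$, and let the $\chi_I$ be uniform on $[-1,1]$. All these choices are independent of each other and of $h$. Define

$$
\Gamma_k=\Gamma_{k-1}+\sum_{I\text{ of level }k}\chi_I\phi_I,\qquad
U_k=\sum_{I\text{ of level}\ge k}\phi_I,\qquad\Gamma=\Gamma_{N\kappa}.
$$

Then $U_{k+1}\le a_k/15$, and $U_k$ vanishes within distance 2 of the endpoints of the arcs of level $k$.

The *block* $R_I$ of an arc of level $k$ consists of the nodes over its middle half with $\big||v|-\Gamma_{k-1}(\theta_v)\big|\le a_k/2$. The slope of $\Gamma_{k-1}$ is at most $8\varepsilon N\kappa\le a_k$, so $|R_I|\le Ca_k^2/\varepsilon$. Let $R^k$ be the union of the blocks of level $k$.

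An edge *crosses* $\Gamma$ if exactly one of its endpoints satisfies $|v|>\Gamma(\theta_v)$. Let $W$ be the set of nodes with $\big||v|-\Gamma(\theta_v)\big|\le2$. Let $W'$ contain the endpoints of crossing edges that are not in $W$. All these sets lie in $\{2L\le|v|\le3L\}$, and

$$
\Pr(v\in W)\le\frac CL,\qquad\Pr(v\in R^k)\le\frac{Ca_k}L,\qquad\Pr(v\in W')\le\frac{Ce^{-cN}}L. \tag{8}
$$

The first two bounds follow by integrating over $\Gamma_0$. For the third, let $\Xi$ be the increment of $\Gamma$ along an edge. Hoeffding's inequality gives $\Pr(|\Xi|>x)\le2e^{-Nx^2/256}$. The edge contributes to $W'$ only if $|\Xi|>1$. Given everything except $\Gamma_0$, it crosses with probability at most $2(1+|\Xi|)/L$.

### C.2 Shifting the field

Group the levels into $N$ consecutive *stages* of $\kappa$ levels each. In stage $i$, choose an *active level* $k_i$ uniformly and independently. Write $h=\mu+h^{(1)}+\dots+h^{(N)}$ with independent $h^{(i)}\sim N(0,I/N)$. Let $\eta_1,\dots,\eta_N$ be independent and uniform on $[-1,1]$.

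For an arc $I$ whose level $k$ belongs to stage $i$, put $\omega_I=1$ if

$$
\sqrt{N/|R_I|}\;h^{(i)}(R_I)\le\eta_i,
$$

and $\omega_I=-1$ otherwise. Empty blocks are ignored. Let $\Delta_k=\alpha/a_k$, and choose $c_0$ so that $\Delta_k\sqrt{N|R_I|}\le1/N$.

**Lemma 3.** *Condition on the curve, and let $0\le t\le\Delta_k$. Each of*

$$
h^{(i)}+t1_{R_I}1\{\omega_I=1\}\qquad\text{and}\qquad h^{(i)}-t1_{R_I}1\{\omega_I=-1\}
$$

*has density at most $e^{3/N}$ with respect to the law of $h^{(i)}$.*

*Proof.* By symmetry, consider the first. Only one standard Gaussian coordinate is changed, by some $\delta\le1/N$. Let $\varphi$ be its density and $F(x)=\Pr(\eta_i\ge x)$. The new density is $\varphi(x-\delta)F(x-\delta)+\varphi(x)(1-F(x))$. Where $F(x-\delta)>0$ we have $x\le2$, and so $\varphi(x-\delta)\le e^{2\delta}\varphi(x)$. The new density is thus at most $e^{2\delta}(1+\delta/2)\varphi(x)$. ∎

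For an arc $I$ of level $k_i$, let $I_1\supset\dots\supset I_i=I$ be the arcs of levels $k_1,\dots,k_i$ that contain it. Define

$$
h_I^\pm=h\pm\sum_{j\le i:\ \omega_{I_j}=\pm1}\Delta_{k_j}1_{R_{I_j}} .
$$

Let $K_i$ be the set of nodes $v\in\Lambda$ that belong to $P(h_I^-)\setminus M(h_I^+)$, where $I$ is the arc of level $k_i$ containing $\theta_v$. For $i=0$ we use the whole circle and $h^\pm=h$. By monotonicity, $D=K_0\supseteq K_1\supseteq\dots\supseteq K_N$.

The next lemma says that few disagreements near the curve survive all stages.

**Lemma 4.** *If $C_2$ is large enough, then $\mathbb E|W\cap K_N|\le Ce^{-cN}\mathcal D$.*

*Proof.* Write $m_i=\mathbb E|W\cap K_i|$. Since $D$ is independent of the curve, (8) gives $m_0\le C\mathcal D$. Fix a stage $i\ge1$.

*Step 1: a sequence of constrained cuts.* Fix an arc $I'$ of level $k_{i-1}$. Write $h^\pm=h_{I'}^\pm$, $P=P(h^-)$, $M=M(h^+)$, $K=P\setminus M$ and $H=H(\cdot;h^+)$. For $(i-1)\kappa<k\le N\kappa+1$, let

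$$
A_k^\pm=\{v\text{ over }I':|v|>\Gamma_{k-1}(\theta_v)\mp U_k(\theta_v)\},
$$

and let $Y_k$ minimize $H$ on

$$
\mathcal Y_k=\big[M\cup(P\cap A_k^-),\ M\cup(P\cap A_k^+)\big].
$$

These intervals decrease with $k$, so $H(Y_k)$ increases. The last interval contains only one set, which divides the part of $K$ over $I'$ along $\Gamma$.

A node whose membership is free in $\mathcal Y_k$ has $U_k(\theta_v)>0$. All its neighbors therefore lie over the same arc of level $k$. In particular, minimization on $\mathcal Y_k$ separates over these arcs. Lemma 1, applied to the last and first of the $Y_k$, gives

$$
\sum_k\big(H(Y_{k+1})-H(Y_k)\big)\le C\rho\,\big|\{v\in(W\cup W')\cap K\text{ over }I'\}\big|. \tag{9}
$$

*Step 2: a lower bound on each increment.* Let $k$ belong to stage $i$ and put $\Delta=\Delta_k$. For an arc $I\subseteq I'$ of level $k$, let $K(t)$ and $Y_k(t)$ be the sets obtained when both fields $h^\pm$ are increased by $t1_{R_I}$, with $P$ and $M$ recomputed. By monotonicity, $Y_k(t)$ increases with $t$. Call $v\in R_I$ *firm* if

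$$
v\in K\qquad\text{and}\qquad v\notin Y_k(\Delta/2)\setminus Y_k(-\Delta/2).
$$

Let $Y^\pm$ minimize $H(\cdot;h^+\pm\frac\Delta21_{R^k})$ on the unchanged interval $\mathcal Y_k$. Separation over arcs and monotonicity give $Y^+\subseteq Y_k(\Delta/2)$ and $Y^-\supseteq Y_k(-\Delta/2)$ over $I$. So a firm node lies outside $Y^+$ or inside $Y^-$.

For $Y\in\mathcal Y_k$ and $Y'=Y\cap Y^+$, submodularity and the optimality of $Y^\pm$ give

$$
\begin{aligned}
H(Y)-H(Y')&\ge H(Y\cup Y^+)-H(Y^+)\ge\tfrac\Delta2\,|R^k\cap Y\setminus Y^+|,\\
H(Y')-H(Y'\cup Y^-)&\ge H(Y'\cap Y^-)-H(Y^-)\ge\tfrac\Delta2\,|R^k\cap Y^-\setminus Y|.
\end{aligned}
$$

Also $H(Y'\cup Y^-)\ge H(Y_k)$. Apply these inequalities with $Y=Y_{k+1}$.

A node of $R_I\cap K$ belongs to $Y_{k+1}$ if $\chi_I\le-3/4$, and does not belong to it if $\chi_I\ge3/4$. Each event has probability $1/8$, and $\chi_I$ is independent of $Y^\pm$ and of firmness. Every firm node therefore contributes at least $\Delta/16$ to the expected increment.

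Let $F_k$ be the expected number of firm nodes in $R^k$. Summing (9) over $I'$, and using (8) and $K_{i-1}\subseteq D$, we obtain

$$
\sum_{k\text{ in stage }i}\Delta_kF_k\le C\rho\,(m_{i-1}+e^{-cN}\mathcal D). \tag{10}
$$

*Step 3: surviving nodes are often firm.* Suppose that $k_i=k$ and $v\in R_I\cap K_i$. Then $v\in K(0)\cap K(\omega_I\Delta)$. The sets $Y_k(t+\Delta/2)\setminus Y_k(t-\Delta/2)$ for $t=0$ and $t=\omega_I\Delta$ are disjoint. Thus $v$ is firm either for the actual field, or after $\omega_I\Delta1_{R_I}$ is added to $h^{(i)}$. This addition does not affect the signs chosen in earlier stages.

By Lemma 3, given the curve and the active levels, the probability that $v\in K_i$ is at most $C$ times the probability that $v$ is firm. The latter probability and the block $R_I$ do not depend on $\chi_I$. Since $\phi_I(\theta_v)=a_k$, integrating over $\chi_I$ gives $v\in W$ with probability at most $2/a_k=2\Delta_k/\alpha$. Averaging over $k_i$ and using (10) and (7), we get

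$$
\mathbb E|W\cap K_i\cap R^{k_i}|\le\frac{C}{\alpha\kappa}\sum_{k\text{ in stage }i}\Delta_kF_k\le\frac1{32}\,(m_{i-1}+e^{-cN}\mathcal D) \tag{11}
$$

when $C_2$ is large.

*Step 4: nodes outside the blocks.* A node $v\in W$ belongs to $R^k$ if it lies over the middle half of its arc $I$ of level $k$ and $|\chi_I|\le1/4$. The first condition depends on one base-16 digit of the position of $\theta_v$ relative to the random starting point. These events therefore have probability $1/8$, are independent over $k$, and are independent of $\Gamma_0$.

Hence the probability that $v\in W$ and fewer than $\kappa/16$ of them occur in stage $i$ is at most $Ce^{-c\kappa}/L$. Since $\kappa\ge N$, $K_{i-1}\subseteq D$, and $k_i$ is independent of the curve and of $K_{i-1}$,

$$
\mathbb E|W\cap K_{i-1}\setminus R^{k_i}|\le\tfrac{15}{16}m_{i-1}+Ce^{-cN}\mathcal D .
$$

Adding (11) gives $m_i\le\frac{31}{32}m_{i-1}+Ce^{-cN}\mathcal D$. Iterating proves the lemma. ∎

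### C.3 Cutting the annulus

For signs $x,x'$, let $G^{xx'}$ be the minimum of $H(S;h)$ under the following constraints. The set $S$ contains $B_L$ if $x=+$ and avoids it if $x=-$. It contains $V\setminus B_{4L}$ if $x'=+$ and avoids it if $x'=-$. Put

$$
T=G^{+-}+G^{-+}-G^{++}-G^{--}.
$$

**Lemma 5.** *If $C_1$ is large enough, then $\mathbb ET\le C\rho^{-1/3}\mathcal D$.*

*Proof.* For $Z\subseteq\Lambda$, define the cost of forcing $Z$ into the set by

$$
\psi(Z;h)=\min_{Z\subseteq S\subseteq\Lambda}H(S;h)-H(M(h);h).
$$

Submodularity makes $\psi$ subadditive in $Z$. If $Z\subseteq P(h)$, $R\subseteq\Lambda$ and $\Delta\ge0$, then

$$
\psi(Z;h)\le2\nu\rho\,|Z\setminus M(h)|, \tag{12}
$$

$$
\psi(Z;h)\le\psi(Z;h+\Delta1_R)+\int_0^\Delta|D_\Lambda(h+t1_R)\cap R|\,dt. \tag{13}
$$

Inequality (12) follows from Lemma 1. For (13), the constrained minimizer $S_t$ for the field $h+t1_R$ lies between $M(h+t1_R)$ and $P(h+t1_R)$. The derivative of $\psi(Z;h+t1_R)$ is $-|R\cap S_t\setminus M(h+t1_R)|$ for almost every $t$, and we integrate.

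Split $(W\cup W')\cap D$ into two parts. A node over an arc $I$ of level $k_N$ goes to $Z^+$ if it lies in $P(h_I^-)$, and to $Z^-$ otherwise. For any arc $I$, let $Z_I^+$ be the part of $Z^+$ over $I$. If $I'$ has level $k_{i-1}$, subadditivity and (13) give

$$
\psi(Z_{I'}^+;h_{I'}^+)\le\sum_{I}\Big[\psi(Z_I^+;h_I^+)+1\{\omega_I=1\}\int_0^{\Delta_{k_i}}|D_\Lambda(h_{I'}^++t1_{R_I})\cap R_I|\,dt\Big],
$$

where the sum is over the arcs $I\subseteq I'$ of level $k_i$.

Condition on the curve and the active levels. Each field in the integrals uses at most one shift per stage, and the stages are independent. By Lemma 3, the expected integrand, including the indicator, is at most $e^3\,\mathbb E|D\cap R_I|$. By (8), all integrals of stage $i$ together have expectation at most $C\alpha\mathcal D$.

After the last stage we apply (12), noting that $Z_I^+\setminus M(h_I^+)\subseteq(W\cup W')\cap K_N$. Lemma 4, (8) and (7) then give

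$$
\mathbb E\psi(Z^+;h)\le C(N\alpha+\rho e^{-cN})\mathcal D\le C\rho^{-1/3}\mathcal D .
$$

Similarly, let $\psi'(Z;h)$ be the minimum of $H(\cdot;h)$ on $[V\setminus\Lambda,V\setminus Z]$ minus $H(P(h);h)$. It is subadditive. If $Z$ avoids $M(h)$, it satisfies (13) with downward shifts, by the same argument. The part of $Z^-$ over an arc $I$ of level $k_N$ avoids $P(h_I^-)$, so its final cost is zero. Hence $\mathbb E\psi'(Z^-;h)\le CN\alpha\mathcal D$.

Let $S^+$ and $S^-$ attain $\psi=\psi(Z^+;h)$ and $\psi'=\psi'(Z^-;h)$. Both lie between $M(h)$ and $P(h)$. We have $H(S^+)=G^{--}+\psi$, and submodularity gives $H(S^+\cup S^-)\le G^{++}+\psi+\psi'$.

The sets $S^+$ and $S^+\cup S^-$ agree on $W\cup W'$, and hence at both ends of every crossing edge. Exchanging their parts inside the curve leaves the sum of their energies unchanged. It produces sets that are admissible for $G^{+-}$ and $G^{-+}$. Thus $T\le2\psi+\psi'$. ∎

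**Lemma 6.** *For every mean $\mu$, node $v$ and $L\ge4L_0^2$, we have $\Pr(v\in D_{B_L(v)}(h))\le L^{-32}$.*

*Proof.* Let $\Phi(L)$ be the supremum of $\mathbb E|D_{B_{4L}}\cap B_L|$ over all origins and means.

For the domain $B_{4L}$ and the field $h+t1_{B_L}$, consider $H(M)-H(P)$ as a function of $t$. Its derivative is the number of disagreements in $B_L$. Its limits at $+\infty$ and $-\infty$ are $G^{+-}-G^{++}$ and $G^{--}-G^{-+}$. Therefore

$$
\int_{\mathbb R}|D_{B_{4L}}(h+t1_{B_L})\cap B_L|\,dt=T .
$$

The average of $h$ over $B_L$ has density at most $CL$ and is independent of the orthogonal components of $h$. Hence $\mathbb E|D_{B_{4L}}\cap B_L|\le CL\,\mathbb ET$.

Cover $\{2L\le|v|\le3L\}$ by a bounded number of discs of radius $L/4$ centered in it. The concentric discs of radius $L$ lie in the annulus $\Lambda$, so $L\mathcal D\le C\Phi(L/4)$. As $\rho$ is large, Lemma 5 gives

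$$
\Phi(L)\le C\rho^{-1/3}\Phi(L/4)\le4^{-100}\Phi(L/4)\qquad\text{for }L\ge L_0 .
$$

Below $L_0$ we have $\Phi\le CL_0^2$. Thus $\Phi(L)\le CL_0^2(L_0/L)^{100}\le CL^{-49}$ for $L\ge L_0^2$. The probability in the lemma is at most $\Phi(L/4)$. ∎

### C.4 Counting stable points

We return to the FLSA. Put $\ell=16L_0^2$, and call a node $v$ *determined* if $\beta_v^+=\beta_v^-$ for the domain $B_\ell(v)$.

We use the following fact. For any domain $\Lambda$, the variables $\beta_v^\pm$ have density at most $\sqrt{|\Lambda|}$ away from zero. Indeed, when $\beta_v^+$ is positive it equals $\sup\{t\in\mathbb R:v\in P(y-\lambda_1w-t)\}$. This quantity increases by $x$ when $x$ is added to all the data in $\Lambda$. The bound follows by conditioning on the components of $y$ orthogonal to $1_\Lambda$. The other three cases are the same.

**Lemma 7.** *Each node is undetermined with probability at most $\ell^{-3}$.*

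*Proof.* Let $L=\ell/4$. In this proof, $\beta_u^\pm$ refers to the domain $B_L(u)$. A node $u$ can be a disagreement for the field $h^t$ only if $|h_u^t|\le\nu\rho$. By Lemma 6,

$$
\mathbb E(\beta_u^+-\beta_u^-)=\int\Pr\big(u\in D_{B_L(u)}(h^t)\big)\,dt\le L^{-16}\int\Pr(|h_u^t|\le\nu\rho)^{1/2}dt\le C\rho L^{-16}.
$$

Outside an event of probability $CL^{-5}$, all these gaps for $u\in B_\ell(v)$ are therefore at most $L^{-8}$.

If $v$ is undetermined, then $v\in D_{B_\ell(v)}(h^t)$ for some $t\ne0$. Its component reaches the boundary, so it contains a node $u$ at distance between $2L$ and $2L+1$ from $v$. Both intervals $[\beta_u^-,\beta_u^+]$ and $[\beta_v^-,\beta_v^+]$ then contain $t$.

Suppose the gaps are small. If $t>0$, then $\beta_u^+$ and $\beta_v^+$ are positive and within $L^{-8}$ of each other. If $t<0$, then $\beta_u^-$ and $\beta_v^-$ are negative and equally close. The two discs are disjoint, so the variables are independent. Summing over $u$, the probability is at most $CL^2\cdot L\cdot L^{-8}$. The total is at most $CL^{-5}\le\ell^{-3}$. ∎

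*Proof of Theorem 2.* By (7), we may choose the constant in $\xi=\xi(\rho)$ so that $\xi\ge C\ell^3$ with $C$ large. Put $j_0=\lfloor r/(10\ell)\rfloor$. Then $j_0\ge C'\ell^2r/\xi\ge C'\ell^2\log p$, with $C'$ as large as we wish. Let $\hat\beta$ be the optimum. By Lemma 2, every $r$-stable point agrees with $\hat\beta$ at all determined nodes.

Tile the plane with squares of side $\ell$. A square is *bad* if it contains an undetermined node. A *cluster* is a maximal set of bad squares connected through sides or corners, and it is *large* if it has at least $j_0$ squares. Let $\Upsilon$ be the total number of squares in large clusters.

We first show that there are at most $2^\Upsilon$ stable points. Choose a residue modulo $j_0$ such that at most $2\Upsilon/j_0$ squares of large clusters have a row or column index with this residue. Let $Z$ be the set of nodes in those squares, so that $|Z|\le C\ell^2\Upsilon/j_0$. Each connected component of the undetermined nodes outside $Z$ lies in a small cluster or between the chosen rows and columns. Its diameter is less than $2j_0\ell<r$.

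Give each stable point $\beta$ a *record*, with one entry for each $v\in Z$. The entry is the value $\beta_v$ if this is one of $0,\hat\beta_1,\dots,\hat\beta_p$. Otherwise it is the first node of $Z$ at which $\beta$ takes the same value. There are at most $(2p+1)^{|Z|}\le2^\Upsilon$ records.

Suppose that two stable points $\beta,\beta'$ have the same record. Then there is a function $\phi$ on $\mathbb R$ with $\phi(0)=0$ such that $\beta'_v-\beta_v=\phi(\beta_v)$ on $Z$ and at all determined nodes. The vector $\delta_0=(\phi(\beta_v))_{v\in V}$ belongs to the span $\mathcal L$ of the cell of $\beta$. The remainder $\beta'-\beta-\delta_0$ is a sum of vectors $\delta_1,\delta_2,\dots$ supported on the components above.

The derivative $g'(\beta;\cdot)$ is additive over non-adjacent supports. By stationarity, it is unchanged when an element of $\mathcal L$ is added to the direction. Stability therefore gives

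$$
g'(\beta;\beta'-\beta)=\sum_{j\ge1}g'(\beta;\delta_j)\ge0 .
$$

The same holds with $\beta$ and $\beta'$ exchanged. Since $g$ is strictly convex, $\beta=\beta'$. This proves the bound $2^\Upsilon$.

If $\Upsilon=0$, the only stable point is $\hat\beta$. In that case a connected set of diameter greater than $r$ contains two determined nodes more than $2\ell$ apart. Their values are given by independent variables without atoms away from zero, so almost surely they are not equal and non-zero. The number of exceptional points is thus almost surely at most $2^\Upsilon1\{\Upsilon>0\}$.

By Lemma 7, a square is bad with probability at most $C/\ell$. Squares whose indices agree modulo 4 in both coordinates are independent. So any $j$ given squares are all bad with probability at most $q^j$, where $q=(C/\ell)^{1/16}$. There are at most $p\,64^j$ connected sets of $j$ non-empty squares. Summing over all non-empty families of disjoint connected sets with at least $j_0$ squares each, we get

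$$
\mathbb E\big[2^\Upsilon1\{\Upsilon>0\}\big]\le\exp\Big(p\sum_{j\ge j_0}(128q)^j\Big)-1\le\exp(pe^{-j_0})-1\le e^{-r/\xi}.\qquad∎
$$

## Appendix D: Proof of Theorem 3

Rescale so that $\sigma=1$. We need one more lemma, which keeps the noise level in Theorem 1 away from zero.

**Lemma 8.** *If $n\ge C\log p$, then with probability at least $1-2e^{-cn}$ every stationary point satisfies*

$$
\frac{\|y-X\beta\|}{\sqrt n}\ge s_0:=c\,\min\Big\{1,\frac{\lambda_1}{\sqrt{\log(2+p/n)}}\Big\}.
$$

*Proof.* Let $m=\lfloor c_1n/\log(2+p/n)\rfloor$. For a small constant $c_1$, we have $1\le m\le n/4$, and there are at most $e^{n/100}$ sets $S\subseteq V$ with $|S|\le m$.

For each such set, the operator norm of $X_S$ exceeds 3 with probability at most $e^{-n/2}$ (Davidson and Szarek, 2001). Given $X$, the squared distance from $y$ to the range of $X_S$ stochastically dominates $\chi^2_{n-m}$. It is therefore below $n/4$ with probability at most $e^{-n/20}$. Exclude all these events.

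Let $\beta$ be stationary, with residual $e$ and $d=X^Te$. If $\beta$ has at most $m$ non-zero entries, then $\|e\|\ge\sqrt n/2$. Otherwise put $\delta=\operatorname{sign}(\beta)\in\mathcal L$. Stationarity gives

$$
d^T\delta=f'(\beta;\delta)\ge\lambda_1|\operatorname{supp}\beta|,
$$

because every edge term is non-negative. So the $m$ largest values of $|d_k|$ have mean at least $\lambda_1$. Taking $S$ to be their indices, we get $\lambda_1\sqrt m\le\|X_S^Te\|\le3\|e\|$. ∎

*Proof of Theorem 3.* By Markov's inequality, $\|y\|\le\Theta^2$ and $\|X\|_F\le\Theta^2$ outside an event of probability $2\Theta^{-2}$.

A stationary point minimizes $\frac12\|y-X\beta\|^2+a^T\beta$ over $\mathcal L$, so $g(\beta)\le\frac12\|y\|^2$. It follows that

$$
\|e\|\le\Theta^2,\qquad\|X^Te\|\le\Theta^4,\qquad\|\beta\|\le\frac{\|y\|^2}{2\lambda_1}\le\Theta^5 .
$$

Together with Lemma 8, this shows that all stationary points satisfy the inequalities in (2), with $Q=\Theta^C$ and $s_0\ge1/Q$.

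Let $\mathcal A$ be the set of $r$-exceptional pairs. It is invariant under positive rescaling of $\beta$. For every $s\ge s_0$ we have $\lambda_2\le C\rho s$, so Theorem 2 applies with $\xi=\xi(C\rho)$ and every mean $b\beta^\circ$. By Theorem 1, the expected number of exceptional points satisfying (2) is at most $\Theta^Ce^{-r/\xi}$. This is at most $\Theta^{-2}$ for the stated choice of $r$.

The total failure probability is at most $3\Theta^{-2}+2e^{-cn}\le\Theta^{-1}+2e^{-cn}$. ∎
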